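# When Placing the Norm Is Not Enough: Neutral and Prejudiced Phases at Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** At infinite width and fixed depth, LayerNorm after the activation makes an untrained classifier neutral, while LayerNorm before it leaves one class favoured (Francazi et al., 2025). We determine how far this rule extends to finite width $n$ and unbounded depth, for leaky ReLU with slope $a$ and normalization over $k$ groups. For slopes bounded away from zero, LayerNorm after the activation is neutral uniformly in depth if and only if $n(1-a)^2\to\infty$. Below the sharp threshold $n(1-a)^2=2\pi$, it sends the whole dataset to one class. In the critical window we compute the limiting prejudice explicitly, for both placements and every $k$. The formula gives examples in which Post-Norm is totally prejudiced and Pre-Norm is almost neutral. For ordinary ReLU and large width, Pre-Norm collapses totally with up to three groups, and does not with four or more.

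| Configuration | Slope | Regime at infinite depth |
|---|---|---|
| Activation + LN | $n(1-a)^2\to\infty$ | neutral |
| Activation + LN | limit in $(2\pi,\infty)$ | weak prejudice |
| Activation + LN | limit in $(0,2\pi]$ | deep prejudice |
| GN + Activation | limit in $(0,\infty)$ | deep for $k\le2$, weak for $k\ge3$ |
| GN + ReLU | $a=0$ | total collapse exactly when $k\le3$ |

## 1 Introduction

A neural network makes predictions before it is trained, and its architecture decides whether they are balanced. Normalization is one of the main tools for controlling this balance. Francazi et al. (2025) showed that LayerNorm (LN) after a ReLU gives a **neutral** initialization. Placed before the ReLU, it lets **prejudice** grow with depth.

Their theorems take the width to infinity first. They expect the same picture for other activations, and they regard GroupNorm (GN; Wu and He, 2018) as an immediate extension. In a finite network, however, each layer makes a small random error, and these errors accumulate.

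We therefore ask: **when does the placement of the norm still decide the initial predictions of an arbitrarily deep network?**

For nearly linear activations, three effects compete, each of order $1/n$ per layer. Random weights pull representations together. Centering after the activation pushes them apart, and so does normalizing groups separately. We find their exact balance and the prejudice that results.

## 2 Background and Framework

**Initial predictions.** Initial guessing bias was introduced by Francazi et al. (2024). Bassi et al. (2025) related it to mean-field correlations, again taking width to infinity before depth. Joudaki et al. (2023b) proved that LN after a nonlinearity decorrelates inputs at infinite width. Lubana et al. (2021) observed that the group size of GN affects how similar deep representations become.

**Finite width.** The closest work is by Li, Nica and Roy (2022). They derived a diffusion for the correlation of two inputs in *unnormalized* networks with $1-a\asymp n^{-1/2}$, over *bounded* depth-to-width ratios. We use their scaling, and their equation is the case $k=1$, $c=0$ of (B.2). Caesar (2026) computes finite-width shifts of the edge of chaos, also without normalization.

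For BatchNorm, depth-uniform bounds are known for linear networks (Daneshmand et al., 2021), and for nonlinear ones under an ergodicity assumption (Joudaki et al., 2023a). Our results need no such assumption and place no upper limit on depth. The idea that a Lyapunov exponent decides whether two trajectories merge comes from stochastic flows (Baxendale and Stroock, 1988).

**Setting and main notation.** The width is $n=kg$, with a fixed number $k$ of groups of size $g\ge3$. The map $\mathrm{GN}$ gives each group mean zero and variance one, so LN is the case $k=1$. The activation is
$$\phi(z)=z+\varepsilon|z|,\qquad \varepsilon=\frac{1-a}{1+a},$$
a multiple of the leaky ReLU with negative slope $a\in[0,1)$. Starting from an input $h^0=x\ne0$, the two placements are
$$\text{Post-Norm }(c=1):\ h^l=\mathrm{GN}(\phi(W^lh^{l-1})),\qquad \text{Pre-Norm }(c=0):\ h^l=\phi(\mathrm{GN}(W^lh^{l-1})).$$
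Weights are i.i.d. centered Gaussian and biases are zero. For Post-Norm we assume $a>0$, because a ReLU layer is eventually entirely inactive.

The output is $O=W^{L+1}h^L\in\mathbb R^2$, and $G_0=\mathbb P_x(O_0>O_1)$ is the fraction of the data assigned to class 0. We measure prejudice by
$$\mathcal P_L=\mathbb E\,(2G_0-1)^2 .$$
A limit of $0$ means neutrality. A limit of $1$ means deep prejudice, in which $G_0$ concentrates on $\{0,1\}$. We call intermediate limits weak prejudice. *Total collapse* means that $\mathcal P_L\to1$ as $L\to\infty$ at fixed width.

## 3 How Width Limits the Effect of Normalization

### 3.1 The critical window

Put
$$\beta=\frac{2n\varepsilon^2}{\pi},\qquad \eta=k+c\beta-2 .$$
For slopes near one, $\beta\sim n(1-a)^2/2\pi$.

> **Theorem 3.1 (Informal: phase diagram).** Let $n\to\infty$ with $\beta$ fixed, and let $L/n\to\infty$ at any rate. If $\eta\le0$, the network is deeply prejudiced. If $\eta>0$, then $\mathcal P_L\to1-\frac2\pi\mathbb E\theta\in(0,1)$, where $\theta\in(0,\pi)$ has density proportional to
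> $$w(\theta)=\sin^{k-3}\theta\ \tan^{c\beta}\frac\theta2\ \exp\left(-\beta\,\frac{\theta-\sin\theta\cos\theta-c(1-\cos\theta)}{\sin^2\theta}\right).\tag{1}$$

The formal statement is Theorem B.1. The limit is the same for all non-degenerate data. Since $w(\theta)\asymp\theta^{\eta-1}$ near zero, the transition occurs exactly where $w$ stops being integrable.

### 3.2 Activation + Norm

> **Theorem 3.2 (Informal: Post-Norm).** For slopes bounded away from zero and Gaussian inputs of dimension $d$,
> $$\sup_L\mathcal P_L\le C\left(\frac1d+\frac1{n(1-a)^2}\right).$$
> The order of the second term cannot be improved. For LN and $d\to\infty$, neutrality at all depths is equivalent to $n(1-a)^2\to\infty$.

The formal statement is Theorem C.1. For a fixed positive slope, it extends the neutrality of Post-Norm to infinite depth.

### 3.3 Norm + Activation

> **Theorem 3.3 (Informal: Pre-Norm).** Fix the slope and take the width large. Total collapse occurs if $k<k_*(a)$ and fails if $k>k_*(a)$, where
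> $$k_*(a)=2+\Big(1+\frac1\pi\Big)\Big(\frac{1-a^2}{1+a^2}\Big)^2 .$$
> For ReLU, $k_*=3+1/\pi$.

The formal statement is Theorem D.1. Above the threshold, the expected minority share stays bounded away from zero as depth grows. The bound depends on the width, so this is not a claim of neutrality.

### 3.4 Overview of effects

Post-Norm exhibits all three regimes. Its prejudice is also non-monotone in the slope. At $a=1$ the network is odd, so $G_0=1/2$ on Gaussian data. A slight nonlinearity causes total collapse, and a stronger one restores neutrality.

The number of groups can outweigh placement. Given $\delta>0$, choose $\beta\in(0,1)$ small enough. With the same activation, data, large width and large depth, Activation + LN then has $\mathcal P_L>1-\delta$, while GN + Activation with three groups has $\mathcal P_L<\delta$ (Proposition B.3).

## 4 Conclusion

The infinite-width placement rule has a sharp range of validity. LN after the activation stays neutral at every depth only when the nonlinearity dominates finite-width noise, and GN differs qualitatively from LN with just a few groups. Our results concern the second moment of $G_0$. Its full law in the weakly prejudiced phase, and the corresponding diagram for BatchNorm, are not treated here.

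# Appendix

## A One Layer Acting on Two Inputs

For vectors in $\mathbb R^m$, write $\langle v,v'\rangle=\frac1m\sum_iv_iv_i'$ and $\|v\|^2=\langle v,v\rangle$. The vector $v^\circ$ is $v$ minus its mean, and $|v|$ is taken coordinatewise. Constants may depend on $k$.

Let $\rho_l$ be the cosine between the layer-$l$ representations of two independent inputs. Standard Gaussians with correlation $\rho$ satisfy Sheppard's formula $\mathbb E[\operatorname{sign}Z\operatorname{sign}Z']=\frac2\pi\arcsin\rho$. Applied to the readout, it gives
$$\mathcal P_L=\tfrac2\pi\,\mathbb E\arcsin\rho_L .$$

Both layer maps are invariant under positive rescaling, so $(\rho_l)$ is a Markov chain, absorbed at $1$. Given $\rho<1$, put $y=1-\rho$, $t=\sqrt{y/2}$ and $u=\sqrt{1-t^2}$. The pre-activations may be taken to be
$$Z=uS+tD,\qquad Z'=uS-tD,$$
with $S,D$ independent standard Gaussian vectors. Write $\rho'$ for the next state, and set $F=(1-\rho')/y$.

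For nonzero $X,X'$ with norms $A,A'$, and $V=(X-X')/2t$, the law of cosines gives
$$\Psi:=\frac{1-\cos(X,X')}{y}=\frac1{AA'}\left(\|V\|^2-\frac{\langle X+X',V\rangle^2}{(A+A')^2}\right).\tag{A.1}$$
For Post-Norm, $F$ is the average over groups of $\Psi$ with $X=\phi(Z)^\circ$ and $X'=\phi(Z')^\circ$. For Pre-Norm, $F=\Psi$ with $X=\phi(U)$ and $X'=\phi(U')$, where $U=\mathrm{GN}(Z)$ and $U'=\mathrm{GN}(Z')$. The two agree at $\varepsilon=0$, and we call that value $F^{\rm lin}$.

Let $\nu(\rho)=\sqrt{1-\rho^2}-\rho\arccos\rho$. The identity $\mathbb E|Z_1Z_1'|=\rho+\frac2\pi\nu(\rho)$ (Cho and Saul, 2009) gives the infinite-width correlation map
$$f(\rho)=\rho+\omega\,\big(\nu(\rho)-c(1-\rho)\big),\qquad \omega=\frac{2\varepsilon^2}{\pi+(\pi-2c)\varepsilon^2}.\tag{A.2}$$

**Lemma A.1.** Let $p,a_0>0$. For both placements, $\mathbb EF^p+\mathbb EF^{-p}\le C(p,a_0)$ whenever $\rho\in[-1,1)$, $a\in[a_0,1]$ and $g\ge\max(3,100p)$.

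*Proof.* Suppose $v\in\mathbb R^g$ has independent coordinates with densities at most $K$, and $\mathcal H$ is a fixed subspace of dimension at most two. We claim that
$$\mathbb E\operatorname{dist}(v,\mathcal H)^{-4p}\le C(p,K).\tag{A.3}$$
Choose $m=\lfloor g/3\rfloor$ disjoint triples of coordinates. On each, choose a Euclidean unit vector orthogonal to $\mathcal H$. The components $\zeta_j$ of $v$ along these vectors are independent, with densities at most $\sqrt3K$. By AM–GM,
$$\operatorname{dist}(v,\mathcal H)^2\ge\frac mg\prod_j|\zeta_j|^{2/m}.$$
With $q=4p/m\le1/5$, we have $\mathbb E|\zeta_j|^{-q}\le(2\sqrt3K)^q/(1-q)$. Multiplying these bounds proves (A.3).

*Post-Norm.* It suffices to treat one group, whose output cosine we denote by $\hat\rho$. We have $\Psi\le4\|D\|^2/(AA')$. The norms $A,A'$ are the distances of $\phi(Z),\phi(Z')$ to the constant vectors, so (A.3) and Hölder's inequality bound $\mathbb E\Psi^p$.

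For the negative moment, write $Z'=\rho Z+sY$, with $s=\sqrt{1-\rho^2}$ and $Y$ standard Gaussian and independent of $Z$. If $s>0$, let $T$ be the distance from $\phi(Z')/s$ to $\operatorname{span}(\mathbf 1,\phi(Z))$. Conditionally on $Z$, (A.3) applies to $T$, and
$$1-\hat\rho\ge\frac{1-\hat\rho^2}2=\frac{s^2T^2}{2A'^2}.$$

If $\rho\ge0$, then $s^2\ge y$, so $\Psi\ge T^2/(8\|Z'\|^2)$.

If $\rho<0$, monotonicity of $\phi$ gives $\langle\phi(Z)^\circ,\phi(\rho Z)^\circ\rangle\le0$. Hence $\hat\rho\le2s\|Y\|/A'$. So either $\hat\rho\le1/2$, which covers $s=0$, or $1-\hat\rho\ge T^2/(32\|Y\|^2)$. In each case Cauchy–Schwarz bounds $\mathbb E\Psi^{-p}$.

*Pre-Norm.* Equation (A.1) gives $F\le a^{-2}F^{\rm lin}$. The inverse of $\phi$ is also positively homogeneous, with the same ratio of slopes. The same argument therefore gives $F^{\rm lin}\le a^{-2}F$. Now apply the Post-Norm bound with $a=1$. ∎

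The layer map is almost surely differentiable at $S$. Thus $F$ has an almost sure limit $F_1$ as $\rho\to1$. Put $\Lambda=\mathbb E\log F_1$.

**Lemma A.2.** Fix $n$ and $a<1$, and suppose $\sup_\rho\mathbb EF^p<\infty$ for some $p>0$.

1. If $\Lambda\in[-\infty,0)$, then $\mathcal P_L\to1$ for all data.
2. If $\Lambda>0$, $\sup_\rho\mathbb EF^{-p}<\infty$ and $\rho_0<1$ almost surely, then $\limsup_L\mathcal P_L<1$.

*Proof.* (1) For small $q>0$ we have $\mathbb EF_1^q<1$. By uniform integrability, $\mathbb EF^q\le\kappa<1$ whenever $y\le y_*$, for some $y_*>0$. So $\kappa^{-l}y_l^q$ is a supermartingale until $y_l$ exceeds $y_*$. Starting in the open set $\mathcal O=\{y<2^{-1/q}y_*\}$, the chain therefore tends to $1$ with probability at least $1/2$.

If $|\rho|<1$, the pair $(Z,Z')$ has full support, so one step reaches $\mathcal O$ with positive probability. From $\rho=-1$ the chain moves with positive probability, because $|z|$ is not affine. The transition law is weakly continuous in $\rho$. By compactness, the probability of reaching $\mathcal O$ within two steps is bounded below uniformly. Lévy's zero–one law now gives $\rho_l\to1$ almost surely.

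(2) In the same way, $\mathbb EF^{-q}\le\kappa<1$ for small $q$ and $y\le y_*$. Hence $\mathbb E[y_{l+1}^{-q}\mid y_l]\le\kappa y_l^{-q}+C$ at every state. This gives $\limsup_L\mathbb P(y_L<\delta)\le C'\delta^q$, which is below one for small $\delta$. ∎

## B The Critical Window

The data law may depend on $n$. We call it *non-degenerate* if $\sup_n\mathbb P(\rho_0>1-\delta)\to0$ as $\delta\to0$. Standard Gaussian inputs in any dimensions $d\ge2$ qualify.

> **Theorem B.1.** Let $2n\varepsilon_n^2/\pi\to\beta\in(0,\infty)$ and $L_n/n\to\infty$, and put $\eta=k+c\beta-2$.
>
> 1. If $\eta\le0$, then $\mathcal P_{L_n}\to1$ for all data.
> 2. If $\eta<0$, then $1-\mathcal P_L\le Ce^{-L/(Cn)}$ for all large $n$, all $L$ and all data.
> 3. If $\eta>0$ and the data are non-degenerate, then
> $$\mathcal P_{L_n}\to\mathcal P_\infty:=1-\frac2\pi\,\frac{\int_0^\pi\theta\,w(\theta)\,d\theta}{\int_0^\pi w(\theta)\,d\theta}.$$

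### B.1 Expansion of one layer

Define the continuous function
$$m(\rho)=\frac k2\rho(1+\rho)+\beta\Big(c-\frac{\nu(\rho)}{1-\rho}\Big),\qquad m(1)=k+c\beta .$$

**Lemma B.2.** If $2n\varepsilon_n^2/\pi\to\beta\in[0,\infty)$, then uniformly in $\rho\in[-1,1)$,
$$n\mathbb E(F-1)\to m(\rho),\qquad n\mathbb E(F-1)^2\to(1+\rho)^2,\qquad \mathbb E(F-1)^4=O(n^{-2}).$$

*Proof.* By Lemma A.1 and Cauchy–Schwarz, events of probability $O(n^{-10})$ are negligible.

**Step I: the linear layer.** This is the classical expansion of a sample correlation, in a form that is uniform as $\rho\to1$. In one group, let $P,Q$ be the unbiased sample variances of $S,D$, and let $R$ be their unbiased sample covariance. Up to a common factor, the quantities in (A.1) are
$$A^2,A'^2=u^2P+t^2Q\pm2utR,\qquad \|V\|^2=Q,\qquad \langle X+X',V\rangle=2uR.$$
Expanding at $(P,Q,R)=(1,1,0)$ gives
$$\Psi=1+u^2(Q-P)-u^2(Q-P)\big(u^2(P-1)+t^2(Q-1)\big)-u^2\rho R^2+\cdots,$$
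with a cubic remainder that is uniform in $t$.

The variables $P,Q$ are independent with variance $2/(g-1)$, and $\mathbb ER^2=1/(g-1)$. Also $u^2=(1+\rho)/2$ and $u^2-t^2=\rho$. Up to $O(g^{-3/2})$, the variable $\Psi-1$ therefore has mean $\rho(1+\rho)/(2g)$ and variance $(1+\rho)^2/g$. Its fourth moment is $O(g^{-2})$. Averaging over $k$ independent groups proves the lemma for $F^{\rm lin}$, with $\beta=0$.

**Step II: concentration.** Put $H=(|Z|-|Z'|)/2t$, so that $|H_i|\le|D_i|$. Similarly put $\hat D=(U-U')/2t$ and $\hat H=(|U|-|U'|)/2t$. Then $\Psi=\Psi(\varepsilon,\Gamma)$, where $\Gamma$ is the Gram matrix of

- $(Z^\circ,Z'^\circ,D^\circ,|Z|^\circ,|Z'|^\circ,H^\circ)$ in one group, for Post-Norm;
- $(U,U',\hat D,|U|,|U'|,\hat H)$ in the whole layer, for Pre-Norm.

Let $\bar\Gamma$ be, respectively, the covariance matrix or the second-moment matrix of $(Z_1,Z_1',D_1,|Z_1|,|Z_1'|,H_1)$. We claim that the event $\Omega=\{\max_{ij}|\Gamma_{ij}-\bar\Gamma_{ij}|\le n^{-1/20}\}$ has probability $1-O(n^{-10})$. For Post-Norm, this is Bernstein's inequality.

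For Pre-Norm, the following hold in every group with that probability:

- all $|S_i|$ and $|D_i|$ are at most $\log n$;
- the first and second sample moments of $(S,D)$ are within $n^{-2/5}$ of their means;
- at most $n^{5/6}$ indices have $|S_i|\le n^{-1/6}$.

Since $\|Z^\circ\|^2-\|Z'^\circ\|^2=4ut\langle S^\circ,D^\circ\rangle$, the two normalizing factors differ by $O(tn^{-2/5})$. Hence every coordinate of $U-Z$, $U'-Z'$ and $\hat D-D$ is $O(n^{-1/3})$.

If $t\ge n^{-1/4}$, it follows that $\|\hat H-H\|=O(n^{-1/12})$. If $t<n^{-1/4}$ and $|S_i|>n^{-1/6}$, then $Z_i,Z_i',U_i,U_i'$ share a sign, so $|\hat H_i-H_i|=|\hat D_i-D_i|$. The remaining indices contribute $O(n^{-1/6}\log^2n)$ to $\|\hat H-H\|^2$. Bernstein's inequality for the unnormalized vectors now proves the claim.

**Step III: the nonlinearity.** On $\Omega$ the norms $A,A'$ are near one, so the derivatives of $\Psi(\varepsilon,\Gamma)$ are uniformly bounded. Thus
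$$\Psi(\varepsilon,\Gamma)-\Psi(0,\Gamma)=\varepsilon\,\partial_\varepsilon\Psi(0,\Gamma)+\tfrac12\varepsilon^2\,\partial^2_\varepsilon\Psi(0,\bar\Gamma)+o(\varepsilon^2).$$
We have $\Psi(\varepsilon,\bar\Gamma)=(1-f(\rho))/y$. By (A.2), the second term equals $\frac2\pi\varepsilon^2(c-\nu/y)$. Also $\partial_\varepsilon\Psi(0,\bar\Gamma)=0$, so the first term is $o(\varepsilon)$.

The flip $(S,D)\mapsto(-S,-D)$ preserves both the law and $\Omega$, and it acts on $\Psi$ as $\varepsilon\mapsto-\varepsilon$. The first term therefore has mean zero on $\Omega$. So $F-F^{\rm lin}$ has mean $(\beta(c-\nu/y)+o(1))/n$ and $L^4$ norm $o(n^{-1/2})$. Together with Step I, this proves the lemma. ∎

Put $\lambda(\rho)=m(\rho)-(1+\rho)^2/2$, so that $\lambda(1)=\eta$. For fixed real $q$, Taylor's formula gives, uniformly in $\rho$,
$$\mathbb E\log F=\frac{\lambda(\rho)+o(1)}n,\qquad \mathbb EF^q=1+\frac{q\lambda(\rho)+\frac12q^2(1+\rho)^2+o(1)}n.\tag{B.1}$$
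Indeed, the remainders are at most $C|F-1|^3(F^p+F^{-p})$ for some $p$. Their expectations are $O(n^{-3/2})$ by Hölder's inequality and Lemmas A.1 and B.2.

### B.2 The limiting diffusion

Since $\rho'-\rho=-y(F-1)$, Lemma B.2 identifies the limit
$$dr=\mu(r)\,d\tau+(1-r^2)\,dB_\tau,\qquad \mu(r)=\beta\big(\nu(r)-c(1-r)\big)-\frac k2r(1-r^2).\tag{B.2}$$

We use the standard diffusion approximation (Durrett, 1996, §8.7). Suppose that $n$ times the first two increment moments converge uniformly to the drift and variance of an SDE with Lipschitz coefficients, and that $n$ times the fourth moment vanishes uniformly. Then the rescaled chains converge weakly whenever their starting points converge. By compactness of $[-1,1]$, for each $\tau$ and each continuous $h$,
$$\sup_\rho\big|\mathbb E_\rho h(\rho_{\lfloor n\tau\rfloor})-\mathbb E_\rho h(r_\tau)\big|\to0.\tag{B.3}$$

The scale density of (B.2) is $\exp(-\int2\mu/(1-r^2)^2)$. The speed density is its reciprocal divided by $(1-r^2)^2$. With $r=\cos\theta$,
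$$\int\frac{2\nu(r)\,dr}{(1-r^2)^2}=\cot\theta-\frac{\theta}{\sin^2\theta},\qquad -\int\frac{2(1-r)\,dr}{(1-r^2)^2}=\log\tan\frac\theta2+\frac1{1+r}.$$
The speed measure is therefore proportional to $w(\theta)\,d\theta$.

Near $r=1$, the scale and speed densities have orders $(1-r)^{-1-\eta/2}$ and $(1-r)^{-1+\eta/2}$. At the other end, $\mu(-1)=\beta(\pi-2c)>0$. So the scale is infinite there, the speed measure is finite there, and a path started at $-1$ enters the interior.

The classification of one-dimensional diffusions (Rogers and Williams, 2000, Ch. V) gives three cases.

- **$\eta<0$.** The scale is finite only at $1$, so $r_\tau\to1$ almost surely.
- **$\eta=0$.** The diffusion is recurrent with infinite speed measure. The fraction of time it spends in any set of finite speed measure, such as $[-1,1-\delta]$, tends to zero.
- **$\eta>0$.** The diffusion is recurrent with finite speed measure. From any start below $1$, its law converges to the normalized speed measure.

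Solutions driven by the same Brownian motion preserve their order. In particular, $\mathbb P_{-1}(r_\tau\le1-\delta)$ is nonincreasing in $\tau$ and bounds the same probability from every other start. Hence, for $\eta\le0$, $r_\tau\to1$ in probability uniformly in the start. For $\eta>0$ and continuous increasing $h$, the ordering makes the convergence of $\mathbb E_\rho h(r_\tau)$ uniform over $\rho\le1-\delta$.

### B.3 Proof of Theorem B.1

**Part 1.** Apply the Markov property at layer $L_n-\lfloor n\tau\rfloor$ and use (B.3). Then let $\tau\to\infty$.

**Part 2.** Since $\lambda(1)<0$, we can choose $\tau$ such that $\int_0^\tau\mathbb E_\rho\lambda(r_s)\,ds\le-2$ for every $\rho$. Let $\Xi=\log(y_{\lfloor n\tau\rfloor}/y_0)$. By (B.1) and (B.3), for large $n$ and every start below $1$, we have $\mathbb E\Xi\le-1$ and $\mathbb Ee^{\pm\Xi}\le C$.

Hence $\mathbb Ee^{q\Xi}\le1-q/2$ for a small fixed $q\in(0,1/2]$. Iterating over blocks of $\lfloor n\tau\rfloor$ layers, and using (B.1) for the incomplete block, gives $\mathbb Ey_L^q\le Ce^{-L/(Cn)}$. Finally, $1-\mathcal P_L\le C\,\mathbb Ey_L^{1/2}\le C'\,\mathbb Ey_L^q$.

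**Part 3.** We must keep the chain away from its absorbing state for arbitrarily long times. Take $q=\eta/4$. At $\rho=1$, the coefficient of $1/n$ in $\mathbb EF^{-q}$ is $-\eta^2/8$. By (B.1) and continuity, there are $\kappa,C>0$ such that, for large $n$,
$$\mathbb E[y_{l+1}^{-q}\mid y_l]\le\Big(1-\frac\kappa n\Big)y_l^{-q}+\frac Cn .$$
Thus $\mathbb E[y_l^{-q}\mid y_0]\le y_0^{-q}+C/\kappa$ at every depth. For non-degenerate data, $\mathbb P(y_l<\delta)\to0$ as $\delta\to0$, uniformly in $l$ and in large $n$.

Apply the Markov property at layer $L_n-\lfloor n\tau\rfloor$ and use (B.3). Let $n\to\infty$, then $\tau\to\infty$, then $\delta\to0$. For every continuous increasing $h$, this shows that $\mathbb Eh(\rho_{L_n})$ converges to its stationary value. Take $h=\frac2\pi\arcsin$. ∎

**Proposition B.3.** For $\eta>0$, we have $0<\mathcal P_\infty<1$. For Pre-Norm with $k\ge3$, $\mathcal P_\infty\to0$ as $\beta\to0$. For Post-Norm,
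$$\mathcal P_\infty\sim\frac{2}{\pi(\pi-2)^2\,\beta}\qquad(\beta\to\infty).$$

*Proof.* Clearly $\mathcal P_\infty<1$. Each kernel $\cos(v,v')^j$ is positive semidefinite, so $\mathbb E\rho_L^j\ge0$. All odd stationary moments are therefore nonnegative. The odd Taylor coefficients of $\arcsin$ are positive, so $\mathcal P_\infty=0$ would force the stationary law to be symmetric. It is not, since $w$ behaves as a power at $0$ and vanishes faster than any power at $\pi$.

For $c=0$ and $k\ge3$, dominated convergence gives $w\to\sin^{k-3}\theta$ in $L^1$ as $\beta\to0$. This density has mean $\pi/2$, so $\mathcal P_\infty\to0$.

For $c=1$, the stationary density of $r$ is proportional to $(1-r^2)^{k/2-2}e^{\beta I(r)}$, where $I'=2(\nu-1+r)/(1-r^2)^2$. The function $I$ increases up to $0$ and then decreases, and $I''(0)=2-\pi$. Laplace's method gives $\mathbb Er^2\sim1/((\pi-2)\beta)$ and $\mathbb E|r|^3=O(\beta^{-3/2})$. Stationarity gives $\mathbb E\mu(r)=0$. Since
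$$\nu-1+r=-(\tfrac\pi2-1)r+\tfrac12r^2+O(r^4),$$
it follows that $\mathbb Er\sim\mathbb Er^2/(\pi-2)$. Finally, $\mathcal P_\infty=\frac2\pi\mathbb Er+O(\beta^{-3/2})$. ∎

## C Activation + Norm

> **Theorem C.1.** Consider Post-Norm with $a\in[a_0,1)$, where $a_0>0$. There is $C=C(a_0,k)$ such that:
>
> 1. For standard Gaussian inputs with $d\ge4$, $\ \sup_L\mathcal P_L\le C/d+C/(n\varepsilon^2)$.
> 2. For any data with $\rho_0<1$ almost surely, $\ \limsup_L\mathcal P_L\le C/(n\varepsilon^2)$.
> 3. For $k=1$, Gaussian inputs and $n,d\to\infty$, $\ \sup_L\mathcal P_L\to0$ if and only if $n(1-a_n)^2\to\infty$.

Proposition B.3 shows that the order $1/(n\varepsilon^2)$ is attained.

*Proof.* For parts 1 and 2 we may assume that $n\omega\asymp n\varepsilon^2$ exceeds a large constant. We use
$$\Phi(\rho)=\frac{\rho^2}{1-\rho}=\frac1y-1-\rho,$$
a variant of the infinite-width potential of Joudaki et al. (2023b).

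**Contraction at infinite width.** Let $J=(1-\rho-\nu(\rho))/(\rho(1-\rho))$. This is the second divided difference of $\nu$ at $0,1,\rho$. Since $\nu''\ge1$, we have $J\ge1/2$. Convexity of $\nu$ also gives $0\le(1-\rho)J\le\pi-2$ and $0\le\nu/y\le\pi/2$.

Put $\bar F=(1-f(\rho))/y$. As $\omega\le1/(\pi-1)$, we obtain
$$\tfrac12\le\bar F\le2,\qquad 0\le f(\rho)/\rho=\bar F-\omega J\le1 .$$
Consequently $\Phi(f(\rho))\le(1-\omega J/\bar F)\,\Phi(\rho)\le(1-\omega/4)\,\Phi(\rho)$.

**Finite-width error.** In each group, (A.1) is a function of the first and second sample moments of $\phi(Z_i)$, $\phi(Z_i')$ and $(\phi(Z_i)-\phi(Z_i'))/2t$. These triples are i.i.d. and uniformly sub-Gaussian. The function has bounded derivatives near the population moments, because $\operatorname{Var}\phi(Z_1)\ge1$.

Taylor's formula and Lemma A.1 give $\mathbb EF=\bar F+O(1/n)$ and $\mathbb E(F-\bar F)^4=O(n^{-2})$. The identity
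$$\frac1F-\frac1{\bar F}=-\frac{F-\bar F}{\bar F^2}+\frac{(F-\bar F)^2}{\bar F^2F}$$
then gives $\mathbb EF^{-1}=\bar F^{-1}+O(1/n)$. Therefore
$$\mathbb E\Phi(\rho')\le\Phi(f(\rho))+\frac Cn\big(1+\Phi(\rho)\big)\le\Big(1-\frac\omega8\Big)\Phi(\rho)+\frac Cn.$$
Also $\nu-1+\pi\rho/2\le\rho^2\le2\Phi$, so
$$\mathbb E\rho'\le\big(1-(\tfrac\pi2-1)\omega\big)\rho+2\omega\,\Phi(\rho)+\frac Cn .$$

Iterate these two inequalities and use $\frac2\pi\arcsin\rho\le\frac2\pi\rho+2\Phi(\rho)$. Gaussian inputs have $\mathbb E\rho_0=0$ and $\mathbb E\Phi(\rho_0)=1/(d-3)$, which proves part 1. Conditioning on $\rho_0$ and applying the reverse Fatou lemma proves part 2.

**Part 3.** Sufficiency follows from part 1. If $n(1-a_n)^2\not\to\infty$, pass to a subsequence on which $2n\varepsilon_n^2/\pi\to\beta<\infty$. If $\beta>0$, Theorem B.1 and Proposition B.3 exclude neutrality. If $\beta=0$, letting $\rho\to1$ in (B.1) gives $n\Lambda\to-1$, and Lemma A.2 gives total collapse. ∎

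## D Norm + Activation

> **Theorem D.1.** Consider Pre-Norm with fixed $a\in[0,1)$ and $k$, and with $n$ sufficiently large. If $k<k_*(a)$, then $\mathcal P_L\to1$ for all data. If $k>k_*(a)$ and $\rho_0<1$ almost surely, then $\limsup_L\mathcal P_L<1$.

ReLU is not invertible, so it needs a replacement for Lemma A.1.

**Lemma D.2.** For Pre-Norm with $a=0$, we have $F\le4gF^{\rm lin}$. If $k\ge2$, then $\mathbb P(F\le\delta)\le n^C\delta^{1/8}$ for all $\rho<1$ and $\delta>0$.

*Proof.* Within a group, $U$ is centered and $|U_i|\le\sqrt g$. The mean of its positive part $U_+$ is therefore at least $1/(2\sqrt g)$. With (A.1), this proves the first claim.

For the second, we may assume $\delta\le n^{-C}$. Let $i,j$ be the positions of the largest entries of $U$ in the first and second groups. Both entries are at least $1/(2\sqrt g)$. If $F\le\delta$, then $U_+/\|U_+\|$ and $U'_+/\|U'_+\|$ differ by at most $\sqrt{2n\delta y}$ in each coordinate. Hence $U_i',U_j'\ge1/(8g)$ and
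$$\left|\frac1{U_i'^2}-\frac{U_j^2}{U_i^2U_j'^2}\right|\le n^C\sqrt{\delta y}.\tag{D.1}$$

Let $l,l'$ be the first two indices other than $i$ in the first group, and put $\xi=(Z'_l-Z'_{l'})/\sqrt2$. Condition on $Z$ and on the component of $Z'$ orthogonal to this direction. Then $\xi$ is Gaussian with standard deviation $s=\sqrt{1-\rho^2}$. The second term in (D.1) is fixed, and the first equals a constant plus $\xi^2/(g(Z_i'^\circ)^2)$.

Outside an event of probability $n^C\delta^{1/8}$, we have $|\xi|\ge\delta^{1/8}$ and $(Z_i'^\circ)^2\le\delta^{-1/8}$. Then (D.1) confines $\xi$ to two intervals of length $n^C\delta^{1/4}\sqrt y$. These have conditional probability at most $n^C\delta^{1/4}\sqrt y/s$.

This suffices if $\rho\ge0$ or $s\ge\delta^{1/8}$. In the remaining case, Sheppard's formula shows that $U$ and $U'$ share a positive coordinate with probability at most $ns\le n\delta^{1/8}$. ∎

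*Proof of Theorem D.1.* By Lemmas A.1, A.2 and D.2, it suffices to find the sign of $\Lambda$. If $a=0$ and $k=1$, then with positive probability exactly one neuron is active. On that event $F_1=0$, so $\Lambda=-\infty$. In all other cases we show that $n\Lambda\to k-k_*(a)$.

Rescale $\phi$ by $(1+\varepsilon^2)^{-1/2}$ and put $b=(1-a^2)/(1+a^2)$. Then
$$\phi(z)^2=z^2+bz|z|,\qquad \phi'(z)^2=1+b\operatorname{sign}z,\qquad \phi(z)\phi'(z)=z+b|z| .$$
In one group, let $\sigma=\|S^\circ\|$ and $U=S^\circ/\sigma$. Let $\Pi$ be the projection onto the orthogonal complement of $\mathbf 1$ and $U$. As $\rho\to1$, $\hat D$ tends to $\Pi D/\sigma$, and we keep the name $\hat D$ for this limit. With $\Delta=\operatorname{diag}(1+b\operatorname{sign}U_i)$, define
$$B=1+b\langle U,|U|\rangle,\qquad Q=\langle\hat D,\Delta\hat D\rangle,\qquad R=b\langle|U|,\hat D\rangle .$$
By (A.1), $F_1=\bar Q/\bar B-\bar R^2/\bar B^2$, where bars denote averages over the groups. The symmetry $S\mapsto-S$ gives
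$$\mathbb EB=1,\qquad \mathbb EQ=\mathbb E\,\frac{\chi^2_{g-2}}{\chi^2_{g-1}}=\frac{g-2}{g-3},$$
with independent chi-squared variables.

**Fluctuations of $B$.** The derivative of $z|z|$ is Lipschitz. So, up to $O(1/g)$ in each fixed $L^p$, $\langle U,|U|\rangle$ is the sample mean of $S_i|S_i|-2\sqrt{2/\pi}\,S_i$. Hence $g\operatorname{Var}B\to b^2(3-8/\pi)$.

**Fluctuations of $R$.** Given $S$, the variable $R$ is centered Gaussian with variance $b^2\|\Pi|U|\|^2/(g\sigma^2)$. Hence $g\,\mathbb ER^2\to b^2(1-2/\pi)$.

**Fluctuations of $Q$.** Let $M$ be the sample mean of $\operatorname{sign}U_i$. Distinct coordinates of $S^\circ$ have correlation $-1/(g-1)$, so Sheppard's formula gives $g\,\mathbb EM^2\to1-2/\pi$. Given $S$, the variable $Q$ is a Gaussian quadratic form, with
$$\mathbb E[Q\mid S]=\frac{1+bM+O(1/g)}{\sigma^2},\qquad \operatorname{Var}(Q\mid S)=\frac{2\operatorname{tr}\big((\Pi\Delta)^2\big)}{g^2\sigma^4}.$$
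Since $\sigma$ is independent of $U$, the law of total variance gives
$$g\operatorname{Var}Q\to\big[2+b^2(1-2/\pi)\big]+2(1+b^2)=4+b^2(3-2/\pi).$$

These representations also show that $B-1$, $Q-1$ and $R$ are $O(g^{-1/2})$ in each fixed $L^p$. For $M$, this uses the Dvoretzky–Kiefer–Wolfowitz inequality. Lemmas A.1 and D.2 give $\mathbb E\log^2F_1=O(\log^2n)$, so the event that one of these fluctuations exceeds a small constant is negligible. Expanding the logarithm,
$$\Lambda=\mathbb E\Big[(\bar Q-1)-(\bar B-1)-\tfrac12(\bar Q-1)^2+\tfrac12(\bar B-1)^2-\bar R^2\Big]+O(n^{-3/2}).$$
The groups are independent and $n=kg$. Therefore
$$n\Lambda\to k-\frac{4+b^2(3-2/\pi)}2+\frac{b^2(3-8/\pi)}2-b^2\Big(1-\frac2\pi\Big)=k-2-\Big(1+\frac1\pi\Big)b^2=k-k_*(a).\qquad∎$$
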